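\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Existing Result}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\cC}{\mathcal{C}}

\title{The Computational-Statistical Gap in Optimal Transport\\ Closes at Four Derivatives of the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport costs are usually estimated from samples. The computational-statistical runtime of an estimator is the total time, sampling included, that it needs to reach expected error $\eps$. We determine the optimal exponent of this runtime in every fixed dimension $d$, for arbitrary distributions on $[0,1]^d$ and general cost functions accessed by evaluation. For costs with $s$ bounded derivatives the optimal runtime is $\eps^{-\max(2,\,d/2,\,2d/s)+o(1)}$, while the optimal number of samples is $\eps^{-\max(2,\,d/2,\,d/s)+o(1)}$. Thus computation is polynomially harder than estimation exactly when $s<\min(4,d)$. The main step is an algorithm that solves transport between any two $n$-point sets to additive error $\eps$ in time $(n+\eps^{-d/2})^{1+o(1)}$ for every cost with four bounded derivatives. It needs no convexity, twist, nondegeneracy or algebraic structure. The same algorithm gives the optimal runtime $\eps^{-\max(2,\,d/2,\,d/p)+o(1)}$ for $W_p^p$, for every $p\ge1$.
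\end{abstract}

\section{Introduction}

Many procedures in statistics and machine learning compare two unknown distributions $P,Q$ on $\R^d$ through the cheapest way of moving one onto the other. For a cost function $c$ this is the quantity
\[
\OT_c(P,Q):=\inf_{\pi\in\Pi(P,Q)}\E_{(X,Y)\sim\pi}\,c(X,Y),
\]
where $\Pi(P,Q)$ is the set of couplings. The choice $c(x,y)=\|x-y\|^p$ gives $W_p^p(P,Q)$. More general costs appear as soon as the data are curved or come from latent variables. For maps $F_1,F_2:\R^d\to\R^D$, the squared Wasserstein distance between the pushforwards $F_1\#P$ and $F_2\#Q$ is $\OT_c(P,Q)$ with $c(x,y)=\|F_1(x)-F_2(y)\|^2$.

The number $n$ of samples needed to estimate $\OT_c(P,Q)$ is well understood. Much less is known about time, since a general solver begins by reading an $n\times n$ cost matrix. Jacobs and Phillips \cite{JP} proposed to account for both resources at once. We use their definition, with the cost added to the input.

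\begin{definition}[Computational-Statistical Runtime (CSR), after \cite{JP}]
Suppose that a sample from $P$, a sample from $Q$, and an evaluation of $c$ each take unit time. An algorithm has CSR $O(T(\eps))$ on a class of triples $(c,P,Q)$ if, for each triple and each $\eps\in(0,1/2)$, it runs in time $O(T(\eps))$ and returns $\widehat A$ with $\E|\widehat A-\OT_c(P,Q)|\le\eps$.
\end{definition}

The CSR is never smaller than the sample complexity. This paper determines when the two have the same exponent.

\paragraph{Related Work.}
For $W_2^2$, the plug-in estimator needs $\tilde O(\eps^{-\max(2,d/2)})$ samples \cite{Chizat}. For costs with $s$ derivatives it needs $\tilde O(\eps^{-\max(2,d/2,d/s)})$ samples \cite{MNW,HSM}, and minimax lower bounds are given in \cite{NWR,MNW}. In particular, derivatives beyond the second do not reduce the sample complexity. Almost-linear time minimum-cost flow \cite{CKLPPS,Brand} evaluates the plug-in estimator in time $n^{2+o(1)}$, which doubles the exponent. We know of no better exponent for general smooth costs in large dimension. For an unstructured cost matrix and constant accuracy, slightly subquadratic time is possible \cite{BR}, but the saving in the exponent vanishes with the error \cite{ABRR}.

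Faster methods use the special form of the cost. For $W_2^2$, Altschuler et al.\ \cite{ABRW} use low-rank approximations of the Gaussian kernel. Jacobs and Phillips \cite{JP} round the sample to a grid and use the flow network of Auricchio et al.\ \cite{Aur}, which requires the cost to be a sum over coordinates. Their CSR is $\eps^{-(d+1)-o(1)}$ in general, and improves for H\"older densities bounded away from zero. Vacher et al.\ \cite{Vacher} obtain the CSR $\tilde O(\eps^{-\max(4,7d/(m-d))})$ for $W_2^2$ when the densities are bounded away from zero and have $m>d$ derivatives. Multiscale solvers such as \cite{Schmitzer,Xia} use approximate solutions to select a sparse set of pairs, which is also our starting point. Table~\ref{tab} compares the exponents.

\begin{table}[t]
\centering\small
\caption{Exponent $e$ in the CSR $\eps^{-e+o(1)}$ on $[0,1]^d$. The class $\cC^s$ consists of costs with $s$ bounded derivatives. The last two rows are optimal.}
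\label{tab}
\begin{tabular}{llll}
\toprule
Method & Cost & Distributions & Exponent\\
\midrule
Entropic OT \cite{Chizat} & $\|x-y\|^2$ & any & $\max(6,d+2)$\\
Grid sketch \cite{JP} & $\|x-y\|^2$ & any & $d+1$\\
Grid sketch \cite{JP} & $\|x-y\|^2$ & positive $\alpha$-H\"older, $\alpha<1$ & $\max(2,\frac{d+1}{1+\alpha})$\\
Plug-in \cite{HSM} with \cite{CKLPPS} & $\cC^s$ & any & $\max(4,d,2d/s)$\\
\midrule
\textbf{Theorem \ref{thm:CSR}} & $\cC^s$ & any & $\max(2,d/2,2d/s)$\\
\textbf{Theorem \ref{thm:CSR}} & $\|x-y\|^p$ & any & $\max(2,d/2,d/p)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
We prove that the optimal CSR exponent for costs with $s$ derivatives is
\[
\max(2,\ d/2,\ 2d/s).
\]
For $d\ge4$ this describes three regimes. When $s\le2$, the optimal time is essentially the square of the sample complexity. When $2<s<4$, the sample complexity stays fixed while the time falls. When $s\ge4$, the time is almost linear in the number of samples. We also obtain the optimal exponent for every $W_p^p$.

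As in \cite{JP} we sample, sketch and solve. Our sketch depends on the current dual potentials, so sketching and solving alternate for $O(\log(1/\eps))$ rounds.

Section~\ref{sec:cover} contains the main new idea. We show that the pairs of small reduced cost can be covered by $\tau^{-d/2-o(1)}$ product sets, on each of which $c$ is within $\tau$ of a function of $x$ plus a function of $y$. When the mixed Hessian of $c$ is invertible, this follows from Minty's parametrization \cite{Minty}, as extended by McCann, Pass and Warren \cite{MPW}. When it has rank $k$, an optimal plan may have dimension as large as $2d-k$ \cite{Pass}, and the rank may vary from point to point. We show that with four derivatives the extra dimensions are exactly paid for by using longer boxes. The role of the number four is reminiscent of Fefferman and Phong \cite{FP}, and the repeated rescaling is in the spirit of Yomdin \cite{Yomdin}.

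A point may lie in many of these boxes. Section~\ref{sec:sketch} offsets this by merging points that have comparable reduced costs to every partner. This adapts the Macbeath-region method of Arya, da Fonseca and Mount \cite{AFMa,AFMb}.

Section~\ref{sec:alg} alternates covering and merging, in the pattern of butterfly algorithms for oscillatory integrals \cite{CDY}. The result is a small network whose distances approximate all reduced costs. Cost scaling \cite{GT} then solves the transport problem. Section~\ref{sec:CSR} derives the CSRs and the matching lower bounds. The latter are short reductions from the results of \cite{ABRR} and \cite{VV}.

\subsection{Preliminaries}

Time is counted on a real RAM with the floor function. The letter $K$ denotes a constant that may change between occurrences. Unless stated otherwise, constants depend only on $d$ and on fixed exponents such as $s,p,\gamma,\delta$. The notation $\tilde O$ hides polylogarithmic factors. A time bound $T^{1+o(1)}$ means that for every $\delta>0$ there is an algorithm with time $O(T^{1+\delta})$.

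\paragraph{Smooth costs.}
Let $I=[-1,1]^d$. For $s>0$, the class $\cC^s$ consists of the functions on $2I\times2I$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $1$ for the $\ell_1$ norm. Thus $\cC^4$ is the unit ball of $\|c\|_{C^4}:=\max_{|\beta|\le4}\|\partial^\beta c\|_{L^\infty}$. It is compact in the uniform norm and contains $\cC^s$ for $s\ge4$.

\paragraph{Boxes.}
A \emph{box} is a product $B=\sigma(I)\times\sigma'(I)$, where $\sigma,\sigma'$ are invertible affine maps that send $2I$ into $2I$. With $(x_0,y_0)=(\sigma(0),\sigma'(0))$, put
\[
c_B(\xi,\eta):=c(\sigma\xi,\sigma'\eta)-c(\sigma\xi,y_0)-c(x_0,\sigma'\eta)+c(x_0,y_0),\qquad \xi,\eta\in2I.
\]
This is $c$ in the coordinates of $B$, with a function of $x$ and a function of $y$ removed. Applying this operation twice is the same as applying it once with the composed maps. An evaluation therefore always takes four calls to the original cost.

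\paragraph{Instances.}
An \emph{instance} consists of $c\in\cC^4$, finite lists $X,Y$ of points in $I$, and potentials $f:X\to\R$, $g:Y\to\R$ whose \emph{reduced cost} satisfies
\[
R(x,y):=c(x,y)-f(x)-g(y)\ge0\quad\text{on }X\times Y.
\]
Suppose $\|c_B\|_{C^4}\le\tau$. Take the points in the two factors of $B$, in the coordinates of $B$, and absorb the removed terms into the potentials. After dividing by $\tau$ we get an instance with cost $c_B/\tau$ and reduced cost $R/\tau$. We call it the \emph{restriction} to $(B,\tau)$.

\paragraph{Monotone sets.}
For $z=(x,y)$ and $z'=(x',y')$ let
\[
\Delta_c(z,z'):=c(x,y')+c(x',y)-c(x,y)-c(x',y').
\]
A set $\Gamma\subset I\times I$ is \emph{$(c,\kappa)$-monotone} if $\Delta_c\ge-\kappa$ on $\Gamma\times\Gamma$. Potentials cancel in $\Delta_c$, so in any instance the set $\{R\le\kappa\}$ is $(c,2\kappa)$-monotone.

\section{Box Covers of the Nearly Tight Pairs}
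\label{sec:cover}

In this section we prove the following covering theorem.

\begin{theorem}\label{thm:cover}
For every $\gamma>d/2$ there is $h\in(0,1/2]$ with the following property. Given an instance with $n$ points and $\tau\in(0,1)$, one can compute in time $\tilde O(n\tau^{-\gamma})$ a family of $O(\tau^{-\gamma})$ boxes $B$, each with $\|c_B\|_{C^4}\le\tau$, that covers all pairs with $R(x,y)\le h\tau$.
\end{theorem}

We first treat exactly monotone sets, sorting their points by how degenerate the cost is. Fix $c\in\cC^4$. Let $M(z)=\nabla^2_{xy}c(z)$ be the mixed Hessian, let $k(z)$ be its rank, and let $V(z),V'(z)$ be its left and right kernels. Let $a(z)$ and $b(z)$ be the ranks of the linear maps
\begin{equation}\label{eq:ab}
V\ni\xi\mapsto\nabla^3_{xxy}c(z)(\xi,\cdot,\cdot)\big|_{V\times V'},\qquad
V'\ni\eta\mapsto\nabla^3_{xyy}c(z)(\cdot,\eta,\cdot)\big|_{V\times V'}.
\end{equation}
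We call $(k,a,b)$ the \emph{type} of $z$, and order types lexicographically. The rank $k$ is lower semicontinuous. On a set where $k$ is constant the kernels vary continuously, so $a$ and $b$ are lower semicontinuous there. Hence the points of least type in a compact set form a compact set.

\begin{lemma}\label{lem:type}
Let $S\subset I\times I$ be compact and $(c,0)$-monotone, with all points of the same type. There is $K$, depending on $c$ and $S$, such that for all small $\ell>0$ the set $S$ is covered by the interiors of at most $K\ell^{-2d}$ boxes $B$ that satisfy
\[
\|c'_B\|_{C^4}\le K\ell^4\qquad\text{for all }c'\in\cC^4\text{ with }\|c'-c\|_\infty\le\ell^4 .
\]
\end{lemma}

\begin{proof}
The proof has three phases. We count the cubes of side $\ell$ that meet $S$, split the points in each cube into groups, and enclose each group in a box. Constants may depend on $c$ and $S$.

Let the type be $(k,a,b)$. For $z_0\in S$, choose linear coordinates
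\[
x=(x_1,x_2,x_3)\in\R^k\times\R^a\times\R^{d-k-a},\qquad y=(y_1,y_2,y_3)\in\R^k\times\R^b\times\R^{d-k-b}
\]
in which $M(z_0)$ is the bilinear form $-x_1\cdot y_1$, and the kernels of the maps \eqref{eq:ab} at $z_0$ are the $x_3$-space and the $y_3$-space. We call them \emph{adapted to $z_0$}. The nonzero singular values of $M$ are bounded below on $S$, so these coordinate changes and their inverses can be taken bounded uniformly in $z_0$. A subscript $*$ stands for the blocks $2$ and $3$ together.

\textbf{Phase 1: $S$ meets $O(\ell^{-(2d-k-\max(a,b))})$ cubes of the grid of mesh $\ell$ in $\R^{2d}$.}
By symmetry assume $a\ge b$. Fix $z_0\in S$ and use coordinates adapted to it. Let $z,z'\in S$ tend to $z_0$ and write $z'-z=v=(\xi,\eta)$. Monotonicity gives
\begin{equation}\label{eq:cone1}
0\le\Delta_c(z,z')=\xi_1\cdot\eta_1+o(\|v\|^2).
\end{equation}
The Schur complement $M_{**}-M_{*1}M_{11}^{-1}M_{1*}$ is continuously differentiable near $z_0$, and it vanishes on $S$ because $M$ has rank $k$ there. Since $M_{*1}$ and $M_{1*}$ vanish at $z_0$, its derivative at $z_0$ is that of $M_{**}$. Therefore
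\begin{equation}\label{eq:cone2}
\partial_vM_{**}(z_0)=o(\|v\|).
\end{equation}
Define $Lv=(\xi_1+\eta_1,\ \xi_3,\ \eta_*)\in\R^{2d-k-a}$. We claim that $\|v\|\le K\|Lv\|$ for all $z,z'\in S$ near $z_0$. If not, a sequence of normalized differences converges to a unit vector $v$ with $Lv=0$. By \eqref{eq:cone1} and \eqref{eq:cone2} it satisfies $\xi_1\cdot\eta_1\ge0$ and $\partial_vM_{**}(z_0)=0$. Since $\eta_1=-\xi_1$, the first condition forces $\xi_1=\eta_1=0$, so only the block $\xi_2$ of $v$ can be nonzero. The second condition then puts $\xi$ in the kernel of the first map in \eqref{eq:ab}. Thus $\xi_2=0$, a contradiction.

So near each of its points, $S$ is bi-Lipschitz to a bounded subset of $\R^{2d-k-a}$. Finitely many such neighborhoods cover $S$, and the count follows.

\textbf{Phase 2: groups.}
In each cube that meets $S$, fix a point $z_0\in S$ and use coordinates adapted to it. Group the points of $S$ in the cube by the value of $x_1+y_1$ rounded to mesh $\ell^2$, and the values of $x_2$ and $y_2$ rounded to mesh $\ell^{3/2}$. Each cube has $O(\ell^{-k-(a+b)/2})$ groups. Since $(a+b)/2\le\max(a,b)$, there are $O(\ell^{-2d})$ groups in total.

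\textbf{Phase 3: boxes.}
Fix a group and a point $z$ in it. Since $\|z-z_0\|=O(\ell)$ and $M(z)$ has rank $k$,
\[
M_{11}(z)=-\mathrm{Id}+O(\ell),\qquad M_{1*}(z),\,M_{*1}(z)=O(\ell),\qquad M_{**}(z)=M_{*1}M_{11}^{-1}M_{1*}=O(\ell^2).
\]
Let $v=(\xi,\eta)$ satisfy $\|v\|=O(\ell)$ and $\|\xi_2\|+\|\eta_2\|=O(\ell^{3/2})$, and put $w=\|\xi_1\|+\|\eta_1\|$. Third derivatives of $c$ are Lipschitz, so Taylor's formula at $z$ gives
\[
-\Delta_c(z,z+v)=\xi^{\top}M(z)\eta+\tfrac12\nabla^3_{xxy}c(z_0)(\xi,\xi,\eta)+\tfrac12\nabla^3_{xyy}c(z_0)(\xi,\eta,\eta)+O(\ell^4).
\]
The cubic terms with a factor $\xi_1$ or $\eta_1$ are $O(\ell^2w)$. By the choice of coordinates and the symmetry of the derivatives, the other cubic terms involve only the arguments $(\xi_2,\xi_2,\eta_*)$ and $(\xi_*,\eta_2,\eta_2)$. They are $O(\ell^4)$. Hence
\begin{equation}\label{eq:taylor}
\Delta_c(z,z+v)=\xi_1\cdot\eta_1+O(\ell w^2+\ell^2w+\ell^4).
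\end{equation}
If $z+v$ lies in the group, then the left side is nonnegative and $\|\xi_1+\eta_1\|=O(\ell^2)$. Consequently
\[
\tfrac12w^2\le\|\xi_1+\eta_1\|^2-2\,\xi_1\cdot\eta_1\le K(\ell w^2+\ell^2w+\ell^4),
\]
which gives $w=O(\ell^2)$ for small $\ell$.

The group therefore lies in the interior of a box $B$ centered at $z$, with half-widths $K\ell^2$, $K\ell^{3/2}$ and $K\ell$ in the blocks $1$, $2$ and $3$. Applying \eqref{eq:taylor} on the doubled box gives $\|c_B\|_\infty=O(\ell^4)$, and so $\|c'_B\|_\infty=O(\ell^4)$. The maps defining $B$ have linear parts of norm $O(\ell)$, so the fourth derivatives of $c'_B$ are $O(\ell^4)$ too. On a cube, the supremum and the fourth derivatives of a function bound its intermediate derivatives. This proves the lemma.
\end{proof}

Fix $\gamma>d/2$. Call a finite family of pairs $(B_i,\tau_i)$ \emph{light} if $0<\tau_i\le1/2$ and $\sum_i\tau_i^\gamma\le1$.

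\begin{lemma}\label{lem:exact}
Let $c\in\cC^4$ and let $\Gamma\subset I\times I$ be compact and $(c,0)$-monotone. There are $\omega>0$ and a light family $(B_i,\tau_i)$ such that the interiors of the $B_i$ cover $\Gamma$, and $\|c'_{B_i}\|_{C^4}\le\tau_i$ for all $c'\in\cC^4$ with $\|c'-c\|_\infty\le\omega$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:type} to the points of least type in $\Gamma$, and give each box the value $\tau_i=K\ell^4$. Since $4\gamma>2d$, we can choose $\ell$ so small that $K\ell^4\le1/2$ and $K\ell^{-2d}(K\ell^4)^\gamma\le(d+1)^{-3}$. Remove the interiors of these boxes from $\Gamma$. What remains is compact and contains only larger types. Repeat with a new $\ell$. After at most $(d+1)^3$ rounds nothing is left. Let $\omega$ be the smallest value of $\ell^4$ that was used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We first make Lemma~\ref{lem:exact} uniform, and then iterate it.

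\textbf{Phase 1: a finite table.}
Let $1/h\ge2$ be an integer and divide $I$ into cells of side $h$. In each cell select a point of $X$ with the largest $f$ and a point of $Y$ with the largest $g$, when they exist. Mark a pair of cells if its selected points have $R\le(2d+1)h$. Let $\widehat\Gamma$ be the union of the closed products of the marked pairs. The first partial derivatives of $c$ are bounded by $1$, so $\widehat\Gamma$ contains every pair with $R\le h$, and $\widehat\Gamma$ is $(c,Kh)$-monotone with $K=K(d)$.

The \emph{signature} of the instance consists of $\widehat\Gamma$ and the values of $c$ on the grid of mesh $h$ in $2I\times2I$, rounded to multiples of $h$. For fixed $h$ there are finitely many signatures, and the signature can be computed in time $O(n)$. Two instances with the same signature have costs within $Kh$ of each other.

We claim that for some $h$, every signature has a light family that covers $\widehat\Gamma$ and satisfies $\|c_{B_i}\|_{C^4}\le\tau_i$ for all instances with that signature. Otherwise there are $h_j\to0$ and signatures without such a family. Choose an instance for each, with cost $c_j$ and set $\widehat\Gamma_j$, which is necessarily nonempty. Along a subsequence, $c_j\to c\in\cC^4$ uniformly and $\widehat\Gamma_j\to\Gamma$ in the Hausdorff metric. The compact set $\Gamma$ is $(c,0)$-monotone. For large $j$, the family that Lemma~\ref{lem:exact} gives for $(c,\Gamma)$ covers $\widehat\Gamma_j$ and is valid for all costs in $\cC^4$ within $Kh_j$ of $c_j$. This is a contradiction.

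Fix such an $h$ and one family for each signature. This finite table depends only on $d$ and $\gamma$, and it is part of the algorithm. Let $\tau_{\min}>0$ be the smallest $\tau_i$ in it.

\textbf{Phase 2: iteration.}
Give the original instance weight $1$. Whenever an instance has weight $\rho>\tau$, look up its family and replace it by its restrictions to the $(B_i,\tau_i)$, with weights $\rho\tau_i$. An instance of weight $\rho$ has reduced cost $R/\rho$, so pairs with $R\le h\tau$ remain covered. Each final instance corresponds to a box $B$ with $\|c_B\|_{C^4}\le\rho\le\tau$.

Since the families are light, the sum of $\rho^\gamma$ is at most $1$ over the final instances, and also over the instances at any one depth. All weights are at least $\tau_{\min}\tau$, so each of these collections has size $O(\tau^{-\gamma})$. The depth is at most $1+\log_2(1/\tau)$, and each instance is processed in time $O(n)$.
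\end{proof}

\section{Sketching Points Relative to a Potential}
\label{sec:sketch}

In this section we compress an arbitrary point set to $O(t^{-d/2})$ representatives while preserving $R+t$ up to a constant factor. We use one data structure from computational geometry.

\begin{result}[Approximate polytope membership \cite{AFMb}]\label{res:AFM}
Let a polytope in $\R^{d+1}$ be given as an intersection of $n$ halfspaces, and fix $\delta>0$. After preprocessing in time $O(n\log(1/\eta)+\eta^{-d/2-\delta})$, one can answer the following query in time $O(\log(1/\eta))$: accept a point that lies in the polytope, and reject a point whose distance from it exceeds $\eta$ times its diameter.
\end{result}

Given a finite list $X$ in $I$ and $f:X\to\R$, call $\psi:I\to\R$ a \emph{majorant} if $\psi\ge f$ on $X$ and the first and second partial derivatives of $\psi$ are bounded by $1$. In an instance, $\psi=c(\cdot,y)-g(y)$ is a majorant for each $y\in Y$, and $\psi-f=R(\cdot,y)$.

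\begin{theorem}\label{thm:sketch}
Let $\gamma>d/2$ and $0<t\le1/2$. In time $\tilde O(|X|+t^{-\gamma})$ one can discard some points of $X$ and divide the others into $O(t^{-d/2})$ classes so that, for every majorant $\psi$:
\begin{enumerate}
\item[(i)] no point with $\psi(x)-f(x)\le t$ is discarded;
\item[(ii)] if $x,x'$ are in the same class, then $\psi(x')-f(x')+t\le8\,(\psi(x)-f(x)+t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce to a statement about one convex function, define the classes, count them, and then bound the time.

\textbf{Phase 1: reduction.}
Let $J=(d+1)I$, and define
\[
\phi(x)=\tfrac d2\|x\|^2-f(x),\qquad \phi^*(q)=\max_{x\in X}\,(q\cdot x-\phi(x)),\qquad G_x(q)=\phi(x)+\phi^*(q)-q\cdot x\ge0 .
\]
For a majorant $\psi$, the function $u=\frac d2\|\cdot\|^2-\psi$ is convex on $I$, its gradient lies in $J$, and $\phi-u=\psi-f\ge0$ on $X$. Put $q=\nabla u(x)$. The inequality $u(x')\ge u(x)+q\cdot(x'-x)$ gives $\phi^*(q)\le q\cdot x-u(x)$, and it yields
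\begin{equation}\label{eq:red}
G_x(q)\le(\psi-f)(x),\qquad (\psi-f)(x')\le(\psi-f)(x)+G_{x'}(q)-G_x(q).
\end{equation}
We compute $\min_JG_x$ to within $t$ and keep $x$ if the result is at most $2t$. The first inequality in \eqref{eq:red} gives (i). The two inequalities together reduce (ii) to
\begin{equation}\label{eq:goal}
G_{x'}+t\le8\,(G_x+t)\quad\text{on }J,\qquad\text{for }x,x'\text{ in the same class}.
\end{equation}

\textbf{Phase 2: the classes.}
For any $x\in\R^d$ and $q\in J$, put
\[
H_x(q)=\phi^*(q)-q\cdot x-\min_{q'\in J}(\phi^*(q')-q'\cdot x),\qquad C_x=\{q\in J:H_x(q)\le t\},\qquad E_x=C_x-C_x .
\]
For a kept point, $H_x\le G_x\le H_x+3t$. For $x\in I$ the function $H_x$ is $O(1)$-Lipschitz, so the convex set $C_x$ contains a cube of side $t/K$. If $q_x$ minimizes $H_x$, convexity gives
\begin{equation}\label{eq:dilate}
\{q\in J:H_x(q)\le\lambda t\}\subset q_x+\lambda(C_x-q_x)\qquad(\lambda\ge1).
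\end{equation}

Suppose that $|(x'-x)\cdot e|\le t/4$ for all $e\in E_x$. By \eqref{eq:dilate}, the function $A(q)=(q-q_x)\cdot(x'-x)$ satisfies $|A|\le(H_x+t)/4$ on $J$. Also $H_{x'}=H_x-A-\min_J(H_x-A)$, and this minimum lies in $[-t/4,0]$. Using \eqref{eq:dilate} once more, we get
\begin{equation}\label{eq:compare}
\tfrac12(H_x+t)\le H_{x'}+t\le2(H_x+t),\qquad \tfrac13E_x\subset E_{x'}\subset3E_x .
\end{equation}

Call a matrix \emph{dyadic} if it is upper triangular, its diagonal entries are powers of two, and every entry is an integer multiple of the diagonal entry in its row. In Phase 4 we compute, for each kept $x$, a dyadic matrix $U_x$ with
\begin{equation}\label{eq:frame}
K_0^{-1}U_xI\subset E_x\subset K_0U_xI,\qquad K_0=K_0(d).
\end{equation}
Give $x$ the label $\big(U_x,\ \lfloor4dK_0\,U_x^\top x/t\rfloor\big)$, with the floor taken coordinatewise. A class consists of the points with one label. To the label $(U,j)$ we associate the cell
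\[
Z=\{x'\in\R^d:\lfloor4dK_0\,U^\top x'/t\rfloor=j\}.
\]
If $x$ has this label and $x'\in Z$, then $|(x'-x)\cdot e|\le t/4$ on $E_x$. So \eqref{eq:compare} holds, and \eqref{eq:goal} follows. Since $E_x\supset(t/K)I$, we also have $\|x'\|\le K$.

\textbf{Phase 3: the number of classes.}
To each class attach the set $Z\times C_x$, where $x$ is any member. The volumes of a convex body and its difference body agree up to a factor depending on $d$. By \eqref{eq:frame}, the attached set therefore has volume at least $t^d/K$. By \eqref{eq:compare} it lies in
\[
\Omega=\{(x',q):\|x'\|\le K,\ q\in J,\ H_{x'}(q)\le3t\}.
\]
For two points $(x,q),(x',q')$ of $\Omega$,
\[
(x-x')\cdot(q-q')=H_x(q')+H_{x'}(q)-H_x(q)-H_{x'}(q')\ge-6t .
\]
If $x+q=x'+q'$, this says $\|x-x'\|^2\le6t$. Integrating over the bounded variable $x+q$ shows that $\Omega$ has volume $O(t^{d/2})$.

It remains to see that each $x'$ lies in the cells of $O(1)$ classes. Distinct such classes have distinct matrices. Let $U,U'$ be two of these matrices. By \eqref{eq:compare} and \eqref{eq:frame}, the triangular matrix $W=U^{-1}U'$ and its inverse are bounded. Fix $U$. Each $W_{jj}$ is a power of two, so it has $O(1)$ possible values. For $j<i$ we have
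\[
U_{jj}W_{ji}+\sum_{j<l\le i}U_{jl}W_{li}=U'_{ji}\in U_{jj}W_{jj}\,\mathbb Z .
\]
Once the entries below $W_{ji}$ are chosen, this determines $W_{ji}$ modulo $W_{jj}$ and leaves $O(1)$ values. Hence there are $O(1)$ choices of $U'$. The number of classes is thus $O(t^{d/2}/t^d)=O(t^{-d/2})$.

\textbf{Phase 4: running time.}
Apply Existing Result~\ref{res:AFM} to the polytope
\[
\{(q,r):q\in J,\ \phi^*(q)\le r\le\phi^*(0)+K\},
\]
with $K$ large enough that it projects onto $J$. Its diameter is $O(1)$ and $\phi^*$ is $O(1)$-Lipschitz. So binary search on $r$ evaluates $\phi^*$ on $J$ to within $O(\eta)$ in polylogarithmic time. Take $\eta=t^{1+\delta}/K$, with $\delta$ so small that preprocessing takes time $\tilde O(|X|+t^{-\gamma})$.

We can now approximately minimize over $J$ the sum of $\phi^*$ and any explicit $O(1)$-Lipschitz convex function, by nested trisection as in \cite{AFMc}. In one variable, compare the two trisection points and discard the outer third next to the larger computed value. By convexity, the minimum over the remaining interval rises by at most twice the evaluation error. Use $O(\log(1/\eta))$ steps and nest over the $d$ coordinates, noting that partial minima are convex. In polylogarithmic time this gives a point and a value with error $O(\eta\log^d(1/\eta))\le t/100$. In particular we can compute $\min_JG_x$, evaluate $H_x$ to within $t/50$, and find a point $q_0\in C_x$.

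Given a unit vector $v$, we next find
\begin{equation}\label{eq:width}
e\in2E_x\quad\text{with}\quad|v\cdot e|\ge\tfrac18\max_{e'\in E_x}|v\cdot e'| .
\end{equation}
For each signed power of two $w$ with $t/K\le|w|\le K$, minimize
\[
H_x(q)+4t\max\big(0,\ 1-v\cdot(q-q_0)/w\big),
\]
and accept $w$ if the computed value is at most $3t/2$. Some accepted $w$ has $|w|\ge\frac12\max_{q\in C_x}|v\cdot(q-q_0)|$. For every accepted $w$, the computed point $q$ has $H_x(q)\le2t$ and $|v\cdot(q-q_0)|\ge|w|/2$. For the largest accepted $|w|$, the vector $e=q-q_0$ satisfies \eqref{eq:width}, by \eqref{eq:dilate}.

For $i=1,\dots,d$, choose a unit vector $v_i$ orthogonal to $e_1,\dots,e_{i-1}$ and let $e_i$ be given by \eqref{eq:width}. The $e_i$ form a basis. If $\sum_i\lambda_ie_i\in E_x$, taking the inner product with $v_i$ gives $|\lambda_i|\le8+16\sum_{j>i}|\lambda_j|$, so all $\lambda_i$ are bounded. Thus the matrix with columns $e_i$ satisfies \eqref{eq:frame} with some constant.

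Multiply this matrix on the right by an orthogonal matrix to make it upper triangular with positive diagonal. Scale its columns by factors in $[1,2)$ to make the diagonal entries powers of two. Then, for each column $i$ and for $j=i-1,\dots,1$, subtract a multiple in $[0,1)$ of column $j$ to make entry $(j,i)$ a multiple of entry $(j,j)$. These operations and their inverses are bounded, so they produce $U_x$. Finally, sort the labels.
\end{proof}

\section{Almost-Linear Computation for Smooth Costs}
\label{sec:alg}

In this section we solve the discrete problem. For lists $X,Y$ of $n$ points each, $\OT_c(X,Y)$ denotes the transport cost between their uniform measures.

\begin{theorem}\label{thm:alg}
Let $c\in\cC^4$ and let $X,Y$ be lists of $n$ points in $I$. In expected time $(n+\eps^{-d/2})^{1+o(1)}$ one can compute a perfect matching and feasible dual potentials whose values are both within $\eps$ of $\OT_c(X,Y)$.
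\end{theorem}

Given a nonnegative reduced cost $R$ on $X\times Y$, a \emph{$t$-network} is a directed acyclic graph of depth $O(1)$, with $X$ among its sources and $Y$ among its sinks, such that
\[
R(x,y)\le t\quad\Longrightarrow\quad\text{there is a path from $x$ to $y$}\quad\Longrightarrow\quad R(x,y)\le Kt .
\]

\begin{lemma}\label{lem:hub}
If $R=c-f-g\ge0$ and $|c|\le\theta$ on $X\times Y$, then a $\theta$-network with $K=6$ can be built in linear time.
\end{lemma}

\begin{proof}
Let $f_0=\max f$ and $g_0=\max g$, so that $f_0+g_0\le\theta$. Add one vertex, the \emph{hub}. Join $x$ to it if $f(x)+g_0\ge-2\theta$, and join it to $y$ if $f_0+g(y)\ge-2\theta$. If $R(x,y)\le\theta$, then $f(x)+g(y)\ge-2\theta$ and both arcs exist. If both arcs exist, then $f(x)+g(y)\ge-5\theta$, so $R(x,y)\le6\theta$.
\end{proof}

\begin{lemma}\label{lem:net}
For any instance with $n$ points and any $t>0$, a $t$-network can be built in time $(n+t^{-d/2})^{1+o(1)}$.
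\end{lemma}

\begin{proof}
Fix $\gamma>d/2$ and an integer $m\ge1$, and take $h$ from Theorem~\ref{thm:cover}. Constants may depend on $\gamma$ and $m$. Put $t_j=128^jt$ and $\theta=t_m/h$. If $\theta\ge1$, apply Lemma~\ref{lem:hub}. Otherwise put $\tau=\theta^{1/m}$.

\textbf{Construction.}
We build a tree of instances of depth $m$, rooted at the given one. An instance at level $j$ has reduced cost $R/\tau^j$, and it has its own vertex for each of its points. For $j<m$ it is processed in two steps.
\begin{enumerate}
\item Apply Theorem~\ref{thm:sketch} to each of its two lists, with threshold $t_j/\tau^j\le h$. Choose a representative in every class, and write $\bar x,\bar y$ for the representatives of $x,y$. Add a new vertex for each representative, with arcs $x\to\bar x$ and $\bar y\to y$.
\item Apply Theorem~\ref{thm:cover} with parameter $\tau$ to the instance formed by the representatives. The children are its restrictions to the resulting pairs $(B,\tau)$. Add arcs from each $\bar x$ to its copies in the children, and to each $\bar y$ from its copies.
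\end{enumerate}
At level $m$ the reduced cost is $R/\theta$ and the cost is bounded by $1$. Lemma~\ref{lem:hub} supplies a hub that connects all pairs with $R\le\theta$, and only pairs with $R\le6\theta$.

\textbf{Correctness.}
Applying Theorem~\ref{thm:sketch}(ii) to each list at level $j$ gives
\begin{equation}\label{eq:64}
\tfrac1{64}\,(R(x,y)+t_j)\le R(\bar x,\bar y)+t_j\le64\,(R(x,y)+t_j).
\end{equation}
Suppose a pair at level $j$ has $R\le t_j$. Neither of its points is discarded, and
\[
R(\bar x,\bar y)\le t_{j+1}\le h\theta\le h\tau^{j+1}.
\]
So $(\bar x,\bar y)$ belongs to some child. By induction, a pair with $R\le t$ leads to a pair at level $m$ with $R\le t_m\le\theta$, which its hub connects.

Conversely, a path from $X$ to $Y$ descends the tree to a single hub and returns through the same instances. Its pair at the hub has $R\le6\theta$. Applying \eqref{eq:64} $m$ times gives $R(x,y)=O(t)$ for its endpoints.

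\textbf{Time.}
Level $j$ has $O(\tau^{-j\gamma})$ instances, each with $O((\tau^j/t)^{d/2})$ representatives. Charge the time that a child spends on its input points to its parent. An instance at level $j<m$ then costs
\[
\tilde O\big((\tau^j/t)^\gamma+\tau^{-\gamma}(\tau^j/t)^{d/2}\big),
\]
and the root costs an extra $\tilde O(n)$. Since $\tau^j\ge t$ and $\tau\ge t^{1/m}$, the total is $\tilde O(n+t^{-\gamma(1+1/m)})$. Choose $\gamma$ close to $d/2$ and $m$ large.
\end{proof}

\begin{result}[Flows and potentials \cite{CKLPPS,Brand,BNW}]\label{res:flow}
In a graph with $N$ arcs and integral demands, capacities and costs bounded by $U$, an integral minimum-cost flow and optimal vertex potentials can be found in expected time $N^{1+o(1)}\log^{O(1)}U$.
\end{result}

Here the flow comes from \cite{Brand}. The potentials are shortest-path distances in its residual graph, computed by \cite{BNW}.

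\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Start with $f=-1$ and $g=0$, so that $0\le R\le2$. The difference between $\OT_c(X,Y)$ and the dual value $\frac1n(\sum f+\sum g)$ equals $\OT_R(X,Y)$. We reduce it in rounds.

In one round, build a $2^i\eps$-network for $i=0,1,\dots$, until $2^i\eps$ exceeds our upper bound on $R$. Take their union, sharing only the vertices of $X$ and $Y$. In network $i\ge1$ give the arcs leaving $X$ length $2^{i-1}\eps$. Give all other arcs length zero. The distance $\Lambda(x,y)$ in this graph satisfies, for a constant $K\ge1$,
\begin{equation}\label{eq:sand}
0\le\Lambda\le R\le K(\Lambda+\eps).
\end{equation}
Place a unit supply at each $x$ and a unit demand at each $y$, and give all arcs capacity $n+1$. The lengths are integer multiples of $\eps$, so Existing Result~\ref{res:flow} applies. Decomposing the flow into paths gives a perfect matching that is optimal for $\Lambda$. No arc is saturated, so the vertex potentials give $f',g'$ with $f'(x)+g'(y)\le\Lambda(x,y)$, with equality on matched pairs.

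Replace $(f,g)$ by $(f+f',g+g')$. By \eqref{eq:sand}, the new reduced cost $R'$ is nonnegative and
\[
\OT_{R'}=\OT_R-\OT_\Lambda\le(1-1/K)\,\OT_R+\eps .
\]
If $x$ is matched to $y'$ and $y$ is matched to $x'$, then
\[
f'(x)+g'(y)=\Lambda(x,y')+\Lambda(x',y)-f'(x')-g'(y')\ge-\Lambda(x',y').
\]
Hence $\max R'\le2\max R$. During $O(\log(1/\eps))$ rounds, $R$ therefore stays below $\eps^{-O(1)}$, and each round uses $O(\log(1/\eps))$ networks.

After these rounds $\OT_R=O(\eps)$. By \eqref{eq:sand}, the matching found in one more round has average reduced cost $O(\eps)$. Rescaling $\eps$ by a constant and using Lemma~\ref{lem:net} completes the proof.
\end{proof}

\subsection{Less Smooth Costs}

Costs with fewer than four derivatives reduce to the case just treated.

\begin{corollary}\label{cor:s}
For $c\in\cC^s$ with $0<s<4$, the conclusion of Theorem~\ref{thm:alg} holds with time $(n+\eps^{-2d/s})^{1+o(1)}$.
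\end{corollary}

\begin{proof}
Take a grid of mesh $r\asymp\eps^{1/s}$ on $2I\times2I$. Near each grid point, interpolate $c$ by a tensor-product cubic on a stencil of nearby grid points. Glue these polynomials with a $C^4$ spline partition of unity at scale $r$, and call the result $c_r$. One evaluation of $c_r$ uses $O(1)$ evaluations of $c$.

The construction is linear and reproduces polynomials of degree at most three. On any ball of radius $O(r)$, the cost $c$ is within $O(r^s)$ of its Taylor polynomial of degree $\lceil s\rceil-1\le3$. Hence $\|c_r-c\|_\infty\le Kr^s$ and $\|c_r\|_{C^4}\le Kr^{s-4}$. Apply Theorem~\ref{thm:alg} to $c_r/(Kr^{s-4})$ with accuracy $r^4$, undo the scaling, and lower $f$ by $Kr^s$ to make it feasible for $c$. The error is $O(r^s)$ and the time is $(n+r^{-2d})^{1+o(1)}$.
\end{proof}

The cost $\|x-y\|^p$ is singular only on the diagonal, which allows a better bound.

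\begin{corollary}\label{cor:p}
For $c(x,y)=\|x-y\|^p$ with $p\ge1$ and points in $[0,1]^d$, the conclusion of Theorem~\ref{thm:alg} holds with time $(n+\eps^{-d/\min(p,2)})^{1+o(1)}$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:alg} used only boundedness of $c$ and the construction of $t$-networks for $t\ge\eps$. We build these from a well-separated pair decomposition \cite{CK}. For $t\ge1$, Lemma~\ref{lem:hub} suffices. For $t<1$, let $r_0$ be the largest power of two not exceeding $t^{1/p}$.

Call two dyadic cubes of side $r$ \emph{far} if their centers are more than $3r$ apart in the maximum norm. Consider the far pairs of side $r\ge r_0$ whose parents are not far, together with the pairs of side $r_0$ that are not far. Their products cover $[0,1]^d\times[0,1]^d$, and each cube is in $O(1)$ of these pairs.

On a pair of the second kind $|c|=O(t)$, so Lemma~\ref{lem:hub} applies. A pair of the first kind is a box $B$ whose doubled factors are at distance comparable to $r$. By homogeneity $\|c_B\|_{C^4}\le Kr^p$. Apply Lemma~\ref{lem:net} to the restriction to $(B,Kr^p)$, with threshold $t/(Kr^p)$. The union of all these graphs is a $t$-network. Scale $r$ takes time
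\[
\big(n+r^{-d}(r^p/t)^{d/2}\big)^{1+o(1)},
\]
and $r^{-d}(r^p/t)^{d/2}=O(t^{-d/\min(p,2)})$ for $r_0\le r\le1$. There are $O(\log(2/t))$ scales.
\end{proof}

\section{Optimal CSR for General Costs and for $W_p^p$}
\label{sec:CSR}

We now combine the algorithm with the known statistical bound.

\begin{result}[Plug-in rates; \cite{HSM}, Theorem 2.2 and Section 3; see also \cite{Chizat,MNW}]\label{res:stat}
Let $c\in\cC^s$, and let $P_n,Q_n$ be empirical measures of $n$ samples from distributions $P,Q$ on $[0,1]^d$. Then
\[
\E|\OT_c(P_n,Q_n)-\OT_c(P,Q)|\le K\,n^{-1/\max(2,\,d/2,\,d/s)},
\]
with an extra factor $\log n$ when $d=2\min(s,2)$.
\end{result}

Say that the \emph{optimal CSR exponent} of a class is $e$ if, for every $\delta>0$, some algorithm has CSR $O(\eps^{-e-\delta})$ and no algorithm has CSR $O(\eps^{-e+\delta})$.

\begin{theorem}\label{thm:CSR}
Fix $d\ge1$, and let $P,Q$ range over all distributions on $[0,1]^d$.
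\begin{enumerate}
\item[(a)] For $s>0$ and costs ranging over $\cC^s$, the optimal CSR exponent is $\max(2,d/2,2d/s)$. It is attained with $\tilde O(\eps^{-\max(2,d/2,d/s)})$ samples, which is optimal up to logarithms regardless of running time. The two exponents differ exactly when $s<\min(4,d)$.
\item[(b)] For $p\ge1$, the optimal CSR exponent for $W_p^p(P,Q)$ is $\max(2,d/2,d/p)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Draw enough samples to make the error in Existing Result~\ref{res:stat} at most $\eps$. For (b), note that a constant multiple of $\|x-y\|^p$ lies in $\cC^{\min(p,2)}$. Solve the empirical problem to within $\eps$ by Theorem~\ref{thm:alg}, Corollary~\ref{cor:s} or Corollary~\ref{cor:p}. To obtain a worst-case time bound, stop the solver at twice its expected time bound and restart it, at most $\lceil\log_2(1/\eps)\rceil$ times. If all runs fail, return zero. The expected error is $O(\eps)$, and we rescale $\eps$. The lower bounds are proved in Section~\ref{sec:lower}.
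\end{proof}

In low dimension the $o(1)$ can be removed.

\begin{corollary}
For $d\le3$ and arbitrary distributions on $[0,1]^d$, the optimal CSR is $\Theta(\eps^{-2})$, both for costs in $\cC^4$ and for $W_p^p$ with $p\ge2$.
\end{corollary}

\begin{proof}
Let $n'=\lceil\eps^{-15/8}\rceil$, $b=\lceil\eps^{-1/8}\rceil$ and $\rho=\eps^{1/4}$. Draw $n=bn'$ samples from $P$ and bucket sort them by the cells of a grid of mesh $\rho$. Cut the sorted list into $n'$ blocks of $b$ points, and keep one uniformly random point from each block. Let $P'$ be the uniform measure on the kept points. Do the same for $Q$.

By duality, replacing $P_n$ by $P'$ changes the transport cost by at most $\sup_f|\int f\,d(P'-P_n)|$, where $f$ ranges over the $c$-transforms with $f(0)=0$. These are uniformly Lipschitz and semiconcave, so their metric entropy at uniform accuracy $u$ is $O(u^{-d/2})$ \cite{Bron}.

Condition on the sample. Only $O(\rho^{-d})=O(\rho^2n')$ blocks meet more than one cell. By Hoeffding's inequality, $\sqrt{n'}\int f\,d(P'-P_n)$ is therefore subgaussian with parameter $O(\rho)$. Its increments are subgaussian with parameter $O(\|f-f'\|_\infty)$. Dudley's chaining bound, started at scale $\rho$, gives
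\[
\E\sup_f\Big|\int f\,d(P'-P_n)\Big|\le\frac K{\sqrt{n'}}\int_0^\rho u^{-d/4}\,du\le\frac{K\rho^{1/4}}{\sqrt{n'}}=O(\eps).
\]
The same holds for $Q$, and Existing Result~\ref{res:stat} bounds the sampling error by $O(\eps)$. Sampling and sorting take time $O(\eps^{-2})$. The solver takes time $(n'+\eps^{-3/2})^{1+o(1)}=O(\eps^{-2})$. The lower bound is in Lemma~\ref{lem:samples}.
\end{proof}

For latent-variable models, the exponent depends only on the latent dimension.

\begin{corollary}
Let $F_1,F_2:2I\to\R^D$ have all partial derivatives of order at most four bounded by $1$ in Euclidean norm, and suppose each can be evaluated in time $O(D)$. Given samples from distributions $P,Q$ on $[0,1]^d$, one can estimate $W_2^2(F_1\#P,F_2\#Q)$ with expected error $\eps$ in time $D\,\eps^{-\max(2,d/2)-o(1)}$.
\end{corollary}

\begin{proof}
Every coupling of the pushforwards lifts to a coupling of $P$ and $Q$. So the target equals $\OT_c(P,Q)$ for $c=\|F_1(x)-F_2(y)\|^2$. This cost has $\|c\|_{C^4}\le K$, independently of $D$. Apply Theorem~\ref{thm:CSR}(a) to $c/K$.
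\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

We bound the number of cost evaluations and the number of samples separately.

\begin{result}[Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR}]\label{res:ABRR}
For every $\delta>0$ there is $\eta>0$ such that estimating the maximum matching size of an $N$-vertex bipartite graph to within $\eta N$, with probability at least $2/3$, requires $\Omega(N^{2-\delta})$ adjacency-matrix queries.
\end{result}

\begin{lemma}\label{lem:evals}
For every $s,\delta>0$, an algorithm with expected error $\eps$ on all costs in $\cC^s$ needs $\Omega(\eps^{-(2-\delta)d/s})$ evaluations of the cost. This holds even when $P$ and $Q$ are both the uniform distribution on $[0,1]^d$.
\end{lemma}

\begin{proof}
Take $\eta$ from Existing Result~\ref{res:ABRR}. Consider a bipartite graph with adjacency matrix $A$ and maximum matching size $\nu$. By adding isolated vertices and dividing $\eta$ by $2^d$, we may assume that it has $N=r^{-d}$ vertices, with $1/r$ an integer. Index the cells of side $r$ in $[0,1]^d$ by the vertices.

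Fix a smooth $\chi:\R^d\to[0,1]$ supported in $(0,1)^d$ that equals $1$ on a set of measure at least $1-\eta/2$. Let $\chi_i$ be its rescaled copy in cell $i$, and put
\[
c(x,y)=-\kappa r^s\sum_{i,j}A_{ij}\,\chi_i(x)\chi_j(y).
\]
The terms have disjoint supports, so $c\in\cC^s$ for a small constant $\kappa=\kappa(d,s,\eta)$. One evaluation of $c$ uses at most one entry of $A$.

By Birkhoff's theorem, the largest probability that a coupling of the uniform distributions gives to pairs of cells $(i,j)$ with $A_{ij}=1$ is $2\nu/N$. Under any coupling, $-c/(\kappa r^s)$ equals the indicator of this event except with probability at most $\eta$. Hence
\[
\Big|\frac{\OT_c(P,Q)}{\kappa r^s}+\frac{2\nu}N\Big|\le\eta .
\]
If $\eps\le\kappa r^s\eta/3$, Markov's inequality turns the estimator into an estimate of $\nu$ within $\eta N$, with probability at least $2/3$. We may take $N\asymp\eps^{-d/s}$, and the claim follows.
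\end{proof}

The sample bound is essentially that of \cite{NWR,MNW}. We include a short proof that covers all the parameters we need.

\begin{result}[Valiant and Valiant \cite{VV}]\label{res:VV}
There is $\eta>0$ such that estimating, to within $\eta$ and with probability at least $2/3$, the total variation distance between an unknown distribution on $N$ points and the uniform one requires $\Omega(N/\log N)$ samples.
\end{result}

\begin{lemma}\label{lem:samples}
For $p>0$ and $c(x,y)=\|x-y\|^p$, an algorithm with expected error $\eps$ for all $P,Q$ on $[0,1]^d$ needs $\Omega\big(\eps^{-2}+\eps^{-d/\min(p,2)}/\log(1/\eps)\big)$ samples.
\end{lemma}

\begin{proof}
If $Q$ is a point mass at $0$ and $P$ is supported on $\{0,e_1\}$, the task is to estimate the bias of a coin. This gives the first term.

For the second term, if $p\le2$ put $v=0$ and $\omega(z)=\|z\|^p$. If $p>2$, put $v=e_1/2$ and let $\omega(z)$ be $\|v+z\|^p$ minus its first-order Taylor polynomial at $z=0$. In both cases $\omega(z)\asymp\|z\|^{\min(p,2)}$ on $[-1/4,1/4]^d$.

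Choose points $a_1,\dots,a_N$ and $b_i=a_i+re_1$ in $[0,1/4]^d$, where $r\asymp N^{-1/d}$ and the $a_i$ are separated by a large constant times $r$. Given a distribution $(\pi_i)$ on $N$ points, let
\[
P=\tfrac12\sum_i\big(\pi_i\delta_{a_i}+N^{-1}\delta_{b_i}\big),\qquad Q_0=\tfrac12\sum_i\big(N^{-1}\delta_{a_i}+\pi_i\delta_{b_i}\big),
\]
and let $Q$ be $Q_0$ translated by $v$. A sample from $P$ or $Q$ needs at most one sample from $\pi$.

Since $P$ and $Q_0$ have the same mean, $\OT_c(P,Q)$ is $\|v\|^p$ plus the cost of transporting $P$ to $Q_0$ under $\omega(y-x)$. The excess mass at each point must move. Its cheapest destination is the other point of its pair, and these moves form a feasible plan. Therefore
\[
\OT_c(P,Q)=\|v\|^p+\tfrac12\big(\omega(re_1)+\omega(-re_1)\big)\,\mathrm{TV}(\pi,\text{uniform}).
\]
Apply Existing Result~\ref{res:VV} with $N$ a small constant times $\eps^{-d/\min(p,2)}$.
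\end{proof}

Lemma~\ref{lem:samples} gives the lower bound in Theorem~\ref{thm:CSR}(b). A constant multiple of $\|x-y\|^{\min(s,2)}$ lies in $\cC^s$, so it also gives the sample lower bound in part (a). Together with Lemma~\ref{lem:evals}, this completes the proof of Theorem~\ref{thm:CSR}.

\section{Limitations}

The results concern exponents in fixed dimension, and the algorithm is not meant for practical use. The table in Theorem~\ref{thm:cover} comes from a compactness argument, so we have no explicit bound on its size. The flow solver also has very large constants. The algorithm evaluates the cost at pairs of points outside the sample.

The gap for $s<\min(4,d)$ is unconditional, but it is a worst-case statement about costs accessed by evaluation. It does not apply to every individual cost, as $W_p^p$ shows. Likewise, our exponents are optimal over all distributions, and smooth densities can allow faster estimation for particular costs \cite{Vacher}.

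\end{document}
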